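# ON THE COST OF EXACT SAMPLING OF NONNEGATIVE INFINITELY DIVISIBLE LAWS FROM A CONDITIONAL SAMPLER

Claude

*Autonomous unpublished manuscript*

## Abstract

Chi (2012) showed that a nonnegative infinitely divisible random variable $X$ with an explicit Lévy density and a locally bounded probability density can be sampled exactly once $X$ conditional on $X\le r$ can be. His general design can have exponential cost. We carry out this reduction for every Lévy measure, in every dimension, at polynomial cost.

Set aside the drift and the jumps of size greater than $r$, and suppose that size-biased jumps can be generated. Let $m$ and $\Phi$ be the mean and the Laplace exponent of the coordinate sum of $X$. Let $\theta_*$ solve $\theta(r-\Phi'(\theta))=1$, and put $\kappa=(m+r)\theta_*$. If $m$, $\theta_*$ and $\Phi$ are available, the expected cost is $O(\kappa)$. If only upper bounds on $m$ and $\theta_*$, correct within constant factors, are known, it is $O(\kappa\ln^3(\mathrm e\kappa))$.

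Conversely, at least of order $\kappa/\ln(2\kappa)$ samples are needed. We prove this in the second setting for every singular law on the half-line that satisfies the two bounds strictly. We prove it in the first setting in dimension two, when the jump sizes have support $[0,r]$.

*Keywords:* infinitely divisible; exact sampling; rejection sampling; size-biased order; Bernoulli factory; oracle complexity

2020 Mathematics Subject Classification: Primary 60E07; Secondary 65C10, 68Q25

## 1. Introduction

A nonnegative infinitely divisible (i.d.) random variable without drift is the sum of the points, or jumps, of a Poisson process. If its Lévy measure is infinite, so is the number of jumps, and an exact sampler has to account for all but finitely many of them by other means.

Such means are known for several families. The Gamma and stable laws are classical [8]. More recent algorithms cover Vervaat perpetuities [5, 7], truncated stable laws [6], and tempered stable laws of infinite variation [11]. First-passage methods [4, 10] handle subordinators whose small jumps are those of a tractable process, such as a tempered stable one.

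The closest general result is due to Chi [3, Theorem 4.1 and Proposition 4.2]. If $X$ has an explicit Lévy density and a locally bounded probability density, then a sampler for $X$ conditional on $X\le r$ yields a sampler for $X$. The proof expands the density of $X$ in a series of multiple integrals, each of which needs an envelope for rejection sampling. The general choice of envelopes in [3, Proposition 6.1] can require exponentially many iterations; see Section 5.5. In examples this is avoided by splitting $X$ into independent summands. That requires conditional samplers for the summands, which the hypothesis of the theorem does not supply.

In this paper we remove the regularity assumptions, allow $X$ to be a vector, and bound the cost in terms of a single number $\kappa$. This number never exceeds $4(1+\ell)^2$, where $\mathrm e^{-\ell}$ is the probability that the coordinate sum of $X$ is at most $r/2$. We assume access to the conditional sampler and to size-biased jumps. As in [3], the compound Poisson sum of the jumps larger than $r$ is sampled separately. Our results are as follows.

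- With the Laplace exponent and two associated constants at hand, $X$ can be sampled at expected cost $O(\kappa)$ (Theorem 4.1).
- The Lévy measure need not be specified at all. Samples and two upper bounds suffice. If the bounds are within constant factors of the truth, the expected cost is $O(\kappa\ln^3(\mathrm e\kappa))$ (Theorem 5.1).
- Both costs are optimal up to logarithmic factors, the second at singular scalar laws and the first in dimension two for jump sizes with full support (Theorem 6.1).

To our knowledge, no polynomial bound for the general reduction was known. The conditional sampler remains a hypothesis, and for special families the algorithms cited above may be faster.

Our starting point is to delete each jump of $X$ at a rate equal to its size. What is left at time $\theta$ is an exponentially tilted copy of $X$, and what has been deleted is an independent compound Poisson variable. At the first time the remainder is at most $r$, it can be supplied by the conditional sampler. In Section 3 this sums the series of [3] into one integral, and Section 4 applies rejection sampling to that integral. Section 5 samples the deletion time without evaluating any integral, and Section 6 proves the lower bounds.

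Several ingredients are borrowed. Size-biased deletion of jumps is studied in [16], and an auxiliary tilting variable of the same kind appears in [13]. The size-bias identity for i.d. laws is due to Steutel [17]. The particle in Section 5 is a zig-zag process driven by unbiased rate estimates with a control variate, as in [1]. We use its exit probabilities rather than its stationary law.

## 2. Preliminaries

### 2.1. Notation

Fix $k\ge1$ and $r>0$. The *size* of $x\in[0,\infty)^k$ is $|x|=x_1+\dots+x_k$. Let $\Lambda$ be any measure on $[0,\infty)^k\setminus\{0\}$ with $\int(1\wedge|x|)\Lambda(\mathrm dx)<\infty$, and let $\nu$ be its image under $|\cdot|$. We write $X\sim\mathrm{ID}(\Lambda)$ for the sum of the points of a Poisson process with intensity $\Lambda$. Then $F:=\mathrm P\{|X|\le r\}>0$. Let $Z$ have the law of $X$ conditional on $|X|\le r$.

The jumps of size greater than $r$ sum to an independent compound Poisson variable that vanishes on $\{|X|\le r\}$. Removing them does not change the law of $Z$. We therefore assume from now on that $\nu$ is nonzero and concentrated on $(0,r]$. Put
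$$m=\int t\,\nu(\mathrm dt),\qquad \Phi(\theta)=\int(1-\mathrm e^{-\theta t})\,\nu(\mathrm dt),\qquad h(\theta)=\Phi'(\theta)-r .$$
The function $h$ is convex and decreases to $-r$. Hence there is a unique $\theta_*>0$ with $h(\theta_*)=-1/\theta_*$, and $-\theta h(\theta)\ge1$ if and only if $\theta\ge\theta_*$. Define
$$\kappa=(m+r)\theta_* .$$

**Lemma 2.1.** *We have $1+m\theta_*\le\kappa\le1+2m\theta_*$. If $\ell=-\ln\mathrm P\{|X|\le r/2\}$, then $\kappa\le4(1+\ell)^2$.*

*Proof.* The first claim follows from $r\theta_*=1+\theta_*\Phi'(\theta_*)$. By Markov's inequality, $\Phi(\theta)\le\ell+\theta r/2$. Since $r\theta_*-1=\theta_*\Phi'(\theta_*)\le\Phi(\theta_*)$, we get $r\theta_*\le2(1+\ell)$. Since $\Phi(1/r)\ge m/(2r)$, we get $1+m/r\le2(1+\ell)$. Multiply the two bounds. ∎

Let $J$ be a *size-biased jump*, with law $|x|\Lambda(\mathrm dx)/m$, independent of $Z$. Write
$$S=|J|,\qquad Y=r-|Z|.$$
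A $p$-*coin* is a trial that succeeds with probability $p$. All constants implied by $O(\cdot)$ are universal.

### 2.2. Access to the distribution and cost

The *conditional sampler* returns independent copies of $Z$. For a known number $\bar m\ge m$, the *jump generator* returns an independent copy of $J$ with probability $m/\bar m$, and a blank otherwise. Allowing blanks covers the case where jumps are obtained by thinning an envelope and $m$ is unknown.

A call to either device costs one unit. So does a uniform random number, a comparison, an arithmetic operation on numbers or vectors, and an evaluation of $\exp$ or $\ln$.

Let $C_\theta$ be a compound Poisson variable with Lévy measure $(1-\mathrm e^{-\theta|x|})\Lambda(\mathrm dx)$. It can be sampled at expected cost $O(1+\bar m\theta)$. Call the generator at each point $s$ of a Poisson process of rate $\bar m$ on $(0,\theta)$, keep each returned jump $J$ with probability $\mathrm e^{-s|J|}$, and add the jumps kept.

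### 2.3. Two known results

The Mecke formula [14, Theorem 4.1] states that, for a Poisson process $\mathcal P$ with $\sigma$-finite intensity $\lambda$ and measurable $f\ge0$,
$$\mathrm E\sum_{z\in\mathcal P}f(z,\mathcal P)=\int\mathrm E f(z,\mathcal P+\delta_z)\,\lambda(\mathrm dz).$$

**Lemma 2.2** (Huber [12, Theorem 1]). *Given $C>1$ and $\delta\in(0,1)$, there is an algorithm that turns independent $y$-coins into a $Cy$-coin, for every unknown $y\le(1-\delta)/C$. It uses at most $9.5\,C/\delta$ flips on average.*

Huber's algorithm performs $O(1)$ other operations per flip. We need only the case $C=2$.

## 3. An integral representation of the distribution

### 3.1. Main result

Give each jump $x$ of $X$ an independent exponential lifetime of rate $|x|$. The pairs (lifetime, jump) form a Poisson process with intensity $|x|\mathrm e^{-s|x|}\,\mathrm ds\,\Lambda(\mathrm dx)$. Let $X_\theta$ be the sum of the jumps with lifetime greater than $\theta$, and let
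$$T=\inf\{\theta\ge0:|X_\theta|\le r\}.$$
Define
$$\pi(\theta)=F\mathrm e^{\Phi(\theta)-r\theta},\qquad a(\theta)=\mathbf 1\{S>Y\}\,\mathrm e^{-\theta(S-Y)},\qquad b(\theta)=m\,\mathrm Ea(\theta).$$
Then $\pi'/\pi=h$, so $\pi$ is log-concave. The function $b$ is continuous, nonincreasing, and at most $m$.

**Theorem 3.1.** *For every measurable $f\ge0$, with $Z$, $J$ and $C_\theta$ independent,*
$$\mathrm Ef(T,X)=F\,\mathrm Ef(0,Z)+m\int_0^\infty\pi(\theta)\,\mathrm E\big[a(\theta)f(\theta,Z+J+C_\theta)\big]\,\mathrm d\theta. \tag{3.1}$$

*Remark.* For $k=1$, expand the law of $C_\theta$ by the number of jumps and integrate out the lifetimes, using
$$\int_{0<s_j<\dots<s_1}\mathrm e^{-s_1v-\sum_i s_it_i}\,\mathrm ds=\prod_{i=1}^j\frac1{v+t_1+\dots+t_i}.$$
This gives the series of [3, Theorem 3.1] as an identity between measures.

*Proof.* The variables $X_\theta$ and $X-X_\theta$ are independent, and the latter has the law of $C_\theta$. The Lévy measure of $X_\theta$ is $\mathrm e^{-\theta|x|}\Lambda(\mathrm dx)$. Comparing Laplace transforms, we get $\mathrm P\{X_\theta\in\mathrm dz\}=\mathrm e^{\Phi(\theta)-\theta|z|}\mathrm P\{X\in\mathrm dz\}$. Thus
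$$\mathrm P\{X_\theta\in\mathrm dz\}=\pi(\theta)\,\mathrm e^{\theta(r-|z|)}\,\mathrm P\{Z\in\mathrm dz\},\qquad |z|\le r. \tag{3.2}$$

The event $\{T=0\}=\{|X|\le r\}$ gives the first term of (3.1). Almost surely the lifetimes are distinct, only finitely many lie in each bounded interval, and $|X_\theta|\downarrow0$. Hence on $\{T>0\}$ exactly one pair $(\theta,x)$ satisfies $|X_\theta|\le r<|X_\theta|+|x|$, and its lifetime is $T$. On $\{T=0\}$ there is no such pair. By the Mecke formula, $\mathrm E[f(T,X);T>0]$ equals
$$m\int_0^\infty\mathrm E\big[\mathrm e^{-\theta S}\,\mathbf 1\{|X_\theta|\le r<|X_\theta|+S\}\,f(\theta,X_\theta+J+C_\theta)\big]\,\mathrm d\theta,$$
with $X_\theta$, $J$ and $C_\theta$ independent. Now apply (3.2). ∎

### 3.2. Consequences used for sampling

Write $\pi_*=\pi(\theta_*)$ and $M(\theta)=\mathrm E\mathrm e^{\theta Y}$.

**Corollary 3.1.** *For all $\theta\ge0$,*
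$$\mathrm P\{T\le\theta\}=F+\int_0^\theta b\pi=\pi(\theta)M(\theta), \tag{3.3}$$
$$\pi(\theta)\le\pi_*\mathrm e^{1-\theta/\theta_*},\qquad \frac1{\mathrm e\kappa}\le\pi_*\le1,\qquad \mathrm ET\le2\theta_*, \tag{3.4}$$
$$\mathrm E\big[\,|X_\theta|\;\big|\;|X|\le r\big]=m\,\mathrm E[\mathrm e^{-\theta S};S\le Y]. \tag{3.5}$$

*Proof.* The two expressions in (3.3) come from (3.1) and (3.2). Since $M\ge1$, they give $\pi\le1$.

The first bound in (3.4) is the tangent bound for the concave function $\ln\pi$ at $\theta_*$. It implies
$$1=\pi(0)+\int_0^\infty b\pi\le\mathrm e\pi_*(1+m\theta_*)\le\mathrm e\kappa\pi_* .$$
For $s\ge\theta_*$ and $y\ge0$ we have $(b\pi)(s+y)\le\mathrm e^{-y/\theta_*}(b\pi)(s)$. Hence $\mathrm P\{T>\theta_*+y\}\le\mathrm e^{-y/\theta_*}$, and $\mathrm ET\le2\theta_*$.

Finally, the Mecke formula gives
$$\mathrm E\big[|X_\theta|;|X|\le r\big]=\int t\mathrm e^{-\theta t}\,\mathrm P\{|X|+t\le r\}\,\nu(\mathrm dt).$$
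Dividing by $F$ yields (3.5). ∎

At $\theta=0$, (3.5) is a case of Steutel's identity:
$$r=\mathrm EY+m\,\mathrm P\{S\le Y\}. \tag{3.6}$$

## 4. Rejection sampling with the Laplace exponent

In this section $\bar m=m$, the value of $\theta_*$ is known, and $\Phi$ can be evaluated at unit cost. The value of $F$ is not needed.

**Algorithm 4.1.** Set $B=m\theta_*\exp\{1+\Phi(\theta_*)-r\theta_*\}$.

1. Sample $Z$. With probability $1/(1+B)$, output $Z$ and stop.
2. Sample $J$ and an exponential variable $\theta$ with mean $\theta_*$.
3. With probability
$$a(\theta)\exp\{\Phi(\theta)-\Phi(\theta_*)-r(\theta-\theta_*)-1+\theta/\theta_*\},$$
sample $C_\theta$, output $Z+J+C_\theta$ and stop. Otherwise return to step 1.

**Theorem 4.1.** *Under the assumptions of this section, the output of Algorithm 4.1 follows $\mathrm{ID}(\Lambda)$. The expected number of iterations is at most $\mathrm e\kappa$, and the expected cost is $O(\kappa)$.*

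*Proof.* The probability in step 3 equals $a(\theta)\pi(\theta)/(\pi_*\mathrm e^{1-\theta/\theta_*})$, which is at most 1 by (3.4). Set $\theta=0$ when the algorithm stops in step 1. Since $FB=\mathrm em\theta_*\pi_*$, for a single iteration the quantity $\mathrm E[f(\theta,\text{output});\text{stop}]$ is the right side of (3.1) divided by $F(1+B)$.

It follows that the final pair $(\theta,\text{output})$ has the law of $(T,X)$. The number of iterations is geometric with mean $F(1+B)\le1+\mathrm em\theta_*\le\mathrm e\kappa$. The variable $C_\theta$ is sampled once, at expected cost $O(1+m\,\mathrm ET)=O(\kappa)$. ∎

## 5. A design that uses samples only

### 5.1. Description of the design

Now suppose that all we have is the conditional sampler, the jump generator, the numbers $r$ and $\bar m$, and a number $\tau\ge\theta_*$. Put
$$c=\bar m+r,\qquad n=c\tau\ge\kappa,\qquad L=\ln(\mathrm en)\ge1 .$$

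For $\varepsilon\in[0,1]$ define
$$a_\varepsilon(\theta)=\mathbf 1\{S>Y\}\big[\varepsilon\mathrm e^{-\theta(S-Y)}+(1-\varepsilon)\mathrm e^{-\theta S}\big],\qquad b_\varepsilon(\theta)=m\,\mathrm Ea_\varepsilon(\theta),$$
$$d_\varepsilon(\theta)=\mathrm EY+m\,\mathrm E\big[a_\varepsilon(\theta)+\mathbf 1\{S\le Y\}-\mathrm e^{-\theta S}\big].$$
Thus $a_1=a$, $b_1=b$, and each $b_\varepsilon$ is nonincreasing. By (3.6),
$$b_\varepsilon-d_\varepsilon=h. \tag{5.1}$$

The variables $a_\varepsilon(\theta)$ and $Y/r$, and the bracket in the definition of $d_\varepsilon$, all lie in $[0,1]$. So events at rate $b_\varepsilon(\theta)$ or $d_\varepsilon(\theta)$ can be produced by thinning Poisson clocks of rates $\bar m$ and $r$, with fresh samples at each tick. This costs $O(c)$ per unit time on average, although the rates themselves are unknown.

Put
$$G_\varepsilon(\theta)=F+\int_0^\theta b_\varepsilon\pi,\qquad H_\varepsilon(\theta)=\int_\theta^\infty b_\varepsilon\pi,\qquad w=G_0(\infty).$$
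By (3.3), $G_\varepsilon(\infty)=\varepsilon+(1-\varepsilon)w$. Section 5.2 constructs coins with the probabilities
$$q_\varepsilon(\theta)=\frac{\pi(\theta)}{G_\varepsilon(\theta)}\quad(\theta>0),\qquad p(\theta)=\mathrm e^{(\theta-3\tau)/(2\tau)}\frac{\pi(\theta)}{\pi(3\tau)}\quad(\theta\ge3\tau).$$

**Algorithm 5.1.** For $\varepsilon=2^{-j}$, with $j=\lceil\log_2(\mathrm en)\rceil,\dots,1,0$ in turn, perform an independent round as follows.

1. With probability $1/(1+2\bar m\tau)$, go to step 2. Otherwise let $\theta-3\tau$ be exponential with mean $2\tau$, sample $Z$, and call the generator. If it returns a jump $J$, flip an $a_\varepsilon(\theta)$-coin, a $q_\varepsilon(3\tau)$-coin and a $p(\theta)$-coin in this order, quitting at the first failure. If all three succeed, take $(\theta,Z,J)$ as the *candidate* and go to step 3. After a blank or a failure, repeat step 1.
2. Let $\theta$ run downward through the points of a Poisson process of rate $\bar m$ on $(0,3\tau)$. At each point sample $Z$ and call the generator. If it returns a jump $J$, flip an $a_\varepsilon(\theta)$-coin and, on success, a $q_\varepsilon(\theta)$-coin. The first $(\theta,Z,J)$ for which both succeed is the candidate. If there is none, the candidate is *empty*.
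3. If the candidate is empty, then with probability $\varepsilon$ output a fresh $Z$ and stop. If it is $(\theta,Z,J)$, then with probability $\varepsilon a(\theta)/a_\varepsilon(\theta)$ output $Z+J+C_\theta$ and stop. If nothing is output, go to the next round.

**Theorem 5.1.** *For every $\Lambda$ as in Section 2.1 with $m\le\bar m$ and $\theta_*\le\tau$, Algorithm 5.1 terminates with probability 1 and its output follows $\mathrm{ID}(\Lambda)$. Its expected cost is $O(n\ln^3(\mathrm en))$, where $n=(\bar m+r)\tau$.*

*Remark.* The round $\varepsilon=1$ alone is an exact sampler. The earlier rounds serve to make it unlikely that an expensive round is reached.

### 5.2. The two coins

Consider a particle that moves at unit speed in $[0,\theta]$, starting downward from $\theta$. At position $x$ it reverses direction at rate $d_\varepsilon(x)$ when moving down, and at rate $b_\varepsilon(x)$ when moving up. It stops on reaching 0 or on returning to $\theta$.

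**Lemma 5.1.** *The particle reaches 0 with probability $q_\varepsilon(\theta)$. Its expected travel time is at most*
$$2q_\varepsilon(\theta)\int_0^\theta\frac{G_\varepsilon(x)}{\pi(x)}\,\mathrm dx .$$

*Proof.* The rates are bounded, so the particle stops almost surely. Let $f_+=G_\varepsilon$ and $f_-=G_\varepsilon-\pi$. By (5.1),
$$f_+'+b_\varepsilon(f_--f_+)=0,\qquad -f_-'+d_\varepsilon(f_+-f_-)=0.$$
So $f_\pm$ evaluated along the path, with the sign given by the direction of motion, is a bounded martingale. It starts at $G_\varepsilon(\theta)-\pi(\theta)$ and ends at either $f_-(0)=0$ or $f_+(\theta)=G_\varepsilon(\theta)$. This gives the first claim.

Let $N_x$ be the number of downward passages through $x\in(0,\theta)$. After each of them, the particle reaches 0 before returning to $x$ with probability $q_\varepsilon(x)$. A path that ends at 0 has exactly one passage with this outcome, and any other path has none. Therefore $q_\varepsilon(x)\,\mathrm EN_x=q_\varepsilon(\theta)$. The travel time is at most $2\int_0^\theta N_x\,\mathrm dx$, which gives the second claim. ∎

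The next estimate controls both the second coin and the total travel time. Put
$$v=h(\theta_*)-h(3\theta_*)=\int t\mathrm e^{-\theta_*t}(1-\mathrm e^{-2\theta_*t})\,\nu(\mathrm dt)\in(0,m].$$

**Lemma 5.2.** *For all $s\ge0$,*
$$b_0(s)\le h(s)-h(s+2\theta_*)+L/\theta_* .$$
*In particular, $b_0(s)\le v+L/\theta_*$ for $s\ge\theta_*$.*

*Proof.* By (3.5), $\Phi'(s)-b_0(s)=\mathrm E[\,|X_s|\mid|X|\le r]$. Use Jensen's inequality, the bound $\mathbf 1\{|X|\le r\}\le\mathrm e^{\theta_*(r-|X|)}$, and the Laplace functional of the Poisson process. They give
$$\begin{aligned}
\mathrm e^{-\theta_*[\Phi'(s)-b_0(s)]}&\le F^{-1}\,\mathrm E\,\mathrm e^{-\theta_*|X_s|+\theta_*(r-|X|)}\\
&=\pi_*^{-1}\,\mathrm e^{\Phi(s+\theta_*)-\Phi(s+2\theta_*)}\le\mathrm e^{L-\theta_*\Phi'(s+2\theta_*)} .
\end{aligned}$$
The last step uses (3.4) and the concavity of $\Phi$. Taking logarithms proves the first claim. The second follows because $b_0$ is nonincreasing. ∎

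**Lemma 5.3.** *For every $\theta\ge3\tau$, a $p(\theta)$-coin can be flipped at expected cost $O(nL^2)$.*

*Proof.* Let $x\ge3\tau$. Then $-h(x)\ge v+1/\theta_*\ge1/\tau$, and Lemma 5.2 gives $b_0(x)\le L|h(x)|$. By (5.1),
$$1/\tau\le|h(x)|\le d_0(x)\le2L|h(x)| .$$
Put $\varrho(x)=[b_0(x)+1/(2\tau)]/d_0(x)$. Then
$$1-\varrho(x)=\frac{|h(x)|-1/(2\tau)}{d_0(x)}\ge\frac1{4L}.$$

With $x$ fixed, race two independent Poisson streams with rates $b_0(x)+1/(2\tau)$ and $d_0(x)$. The first wins with probability $y=\varrho/(1+\varrho)$. The race lasts at most $\tau$ on average, so it costs $O(n)$. Since $2y\le1-1/(8L)$, Lemma 2.2 gives a $2y$-coin at cost $O(nL)$.

Following the series method of [15], write $\varrho=y/(1-y)=\sum_{i\ge1}2^{-i}(2y)^i$. To flip a $\varrho(x)$-coin, choose $i$ with probability $2^{-i}$ and require $i$ independent $2y$-coins to succeed. This also costs $O(nL)$.

Now run a Poisson process of rate $d_0(x)$ upward from $3\tau$, and flip a $\varrho(x)$-coin at each of its points. Report failure as soon as one fails, and success if $\theta$ is reached. The probability of success is
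$$\exp\Big\{-\int_{3\tau}^\theta d_0(1-\varrho)\Big\}=p(\theta).$$
On average at most $4L$ points are examined, and the wait for each costs $O(n)$. ∎

### 5.3. Justification

Fix a round. Let $Q_\varepsilon$ be the measure on candidates that gives mass $F$ to the empty candidate and is otherwise
$$m\,\pi(\theta)\,a_\varepsilon(\theta)\,\mathrm d\theta\,\mathrm P(\mathrm dZ,\mathrm dJ).$$
Its total mass is $G_\varepsilon(\infty)$. We count the empty candidate as having $\theta=0$.

The points of step 2 at which both coins would succeed form a Poisson process with intensity $b_\varepsilon q_\varepsilon=G_\varepsilon'/G_\varepsilon$. This process has no point in $(\theta,3\tau)$ with probability $G_\varepsilon(\theta)/G_\varepsilon(3\tau)$. So the law of the candidate from step 2 is $Q_\varepsilon/G_\varepsilon(3\tau)$ restricted to $\{\theta\le3\tau\}$.

One trial of step 1 leads to step 2 with probability $1/(1+2\bar m\tau)$. It yields a candidate directly with sub-probability measure
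$$\frac{2\bar m\tau}{1+2\bar m\tau}\cdot\frac{\mathrm e^{-(\theta-3\tau)/(2\tau)}}{2\tau}\cdot\frac m{\bar m}\,a_\varepsilon(\theta)\,q_\varepsilon(3\tau)\,p(\theta)\,\mathrm d\theta\,\mathrm P(\mathrm dZ,\mathrm dJ),$$
which equals $Q_\varepsilon/[(1+2\bar m\tau)G_\varepsilon(3\tau)]$ on $\{\theta>3\tau\}$. Hence the candidate of the round has law $Q_\varepsilon/G_\varepsilon(\infty)$, and the expected number of trials in step 1 is
$$(1+2\bar m\tau)\,G_\varepsilon(3\tau)/G_\varepsilon(\infty). \tag{5.2}$$

Step 3 thins $Q_\varepsilon$ to $\varepsilon Q_1$. By Theorem 3.1, the round stops with probability $\varepsilon/G_\varepsilon(\infty)$, and given that it stops, $(\theta,\text{output})$ has the law of $(T,X)$. This conditional law is the same in every round, and the round $\varepsilon=1$ stops with probability 1. This proves the first assertion of Theorem 5.1.

### 5.4. Complexity

Define
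$$I_\varepsilon=\int_0^{\theta_*}\frac{G_\varepsilon}{\pi}+\int_{\theta_*}^{3\tau}\frac{H_\varepsilon}{\pi}=(1-\varepsilon)I_0+\varepsilon I_1 .$$
Since $G_\varepsilon+H_\varepsilon=G_\varepsilon(\infty)$,
$$\int_0^{3\tau}\frac{G_\varepsilon H_\varepsilon}{G_\varepsilon(\infty)\,\pi}\le I_\varepsilon. \tag{5.3}$$
The following estimate is proved in the Appendix.

**Lemma 5.4.** $I_0+(w+\pi_*)I_1=O(\tau L^2)$.

We first bound the expected cost of one round, leaving out $C_\theta$. Apart from the $q_\varepsilon$- and $p$-coins, it is $O(n)$. A particle costs $O(1)$ plus $O(c)$ times its expected travel time, so for the $q_\varepsilon$-coins it suffices to bound travel times.

*Particles in step 2.* The scan reaches position $s$ with probability $G_\varepsilon(s)/G_\varepsilon(\infty)$, and it launches particles there at rate $b_\varepsilon(s)$. By Lemma 5.1 and (5.3), their expected total travel time is at most
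$$\frac2{G_\varepsilon(\infty)}\int_0^{3\tau}b_\varepsilon(s)\pi(s)\int_0^s\frac{G_\varepsilon(x)}{\pi(x)}\,\mathrm dx\,\mathrm ds\le2I_\varepsilon .$$

*Particles in step 1.* By (5.2), the expected number of $q_\varepsilon(3\tau)$-coins is at most $2\tau b_\varepsilon(3\tau)G_\varepsilon(3\tau)/G_\varepsilon(\infty)$. Their expected total travel time is therefore at most
$$4\tau\,b_\varepsilon(3\tau)\,\pi(3\tau)\int_0^{3\tau}\frac{G_\varepsilon(x)}{G_\varepsilon(\infty)\pi(x)}\,\mathrm dx .$$
The function $b_\varepsilon\pi$ is nonincreasing on $[\tau,\infty)$, so $\tau b_\varepsilon(3\tau)\pi(3\tau)\le H_\varepsilon(x)$ for $x\le2\tau$. By (5.3), this range of $x$ contributes at most $4I_\varepsilon$. By log-concavity, $\pi(s)/\pi(s-y)$ is nonincreasing in $s$. So the range $x>2\tau$ contributes at most
$$4\tau b_\varepsilon(3\tau)\int_0^\tau\frac{\pi(3\tau)}{\pi(3\tau-y)}\,\mathrm dy\le4\int_{2\tau}^{3\tau}\!\int_0^\tau\frac{b_\varepsilon(s)\pi(s)}{\pi(s-y)}\,\mathrm dy\,\mathrm ds\le4\int_\tau^{3\tau}\frac{H_\varepsilon}\pi\le4I_\varepsilon .$$

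*The $p$-coins.* Their expected number is at most
$$\frac{2\tau b_\varepsilon(3\tau)\pi(3\tau)}{G_\varepsilon(\infty)}\le\frac{H_\varepsilon(\tau)}{G_\varepsilon(\infty)}\le1 .$$

Combining these bounds with Lemma 5.3, a round costs $O(nL^2+cI_0+c\,\varepsilon I_1)$ on average.

Let $\rho_\varepsilon$ be the probability that round $\varepsilon$ is reached. For the first round, $\varepsilon\rho_\varepsilon\le1/(\mathrm en)\le\pi_*$. A round with parameter $\varepsilon$ fails to stop with probability $(1-\varepsilon)w/G_\varepsilon(\infty)\le w/\varepsilon$. Applying this to the preceding round gives $\varepsilon\rho_\varepsilon\le2w$ for every later round.

The rounds are independent, and there are $O(L)$ of them. By Lemma 5.4 their expected total cost is
$$O(L)\cdot O\big(nL^2+cI_0+c(w+\pi_*)I_1\big)=O(nL^3).$$
Finally, $C_\theta$ costs $O(1+\bar m\,\mathrm ET)=O(n)$. This completes the proof of Theorem 5.1. ∎

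### 5.5. Comparison with the earlier general design

The design in [3, Proposition 6.1] starts from a Lévy density $\varphi$ and an envelope $\lambda\ge\varphi$ with $\bar m=\int t\lambda(t)\,\mathrm dt<\infty$. It uses the $\alpha$-quantile $t_\alpha$ of the density $\psi(t)=t\lambda(t)/\bar m$, where $\alpha\le1/2$ and $2(\bar m/r)\sqrt{\alpha(1-\alpha)}<1$. The bound [3, (6.8)] on its expected number of iterations is at least
$$(1+\bar m/r)\exp\{\bar m^2/(rt_\alpha)\}.$$

The same data suffice for Algorithm 5.1. For the generator, sample $t\sim\psi$ and keep it with probability $\mathbf 1\{t\le r\}\varphi(t)/\lambda(t)$. Since $\bar m\alpha\le r/2$, we have $\Phi'(\theta)\le r/2+\bar m\mathrm e^{-\theta t_\alpha}$. So we may take
$$\tau=\max\{4/r,\ t_\alpha^{-1}\ln(4\bar m/r)\},\qquad\text{which gives}\qquad n\le4\Big(1+\frac{\bar m}r\Big)+\frac{20\,\bar m^2}{rt_\alpha}.$$
The dependence on $\bar m^2/(rt_\alpha)$ thus drops from exponential to nearly linear.

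The exponential growth is not only a feature of the bound. Take $\varphi(t)=\lambda(t)=\beta/t$ on $(0,1]$ and $r=1$. Then $t_\alpha=\alpha<1/(2\beta^2)$, and $F=\mathrm e^{-\gamma\beta}/\Gamma(\beta+1)$, where $\gamma$ is Euler's constant. By [3, Proposition 4.5 and (6.4)], the earlier design needs on average at least
$$F\mathrm e^{\beta^2/\alpha}\ge\exp\{2\beta^4-O(\beta\ln\beta)\}$$
iterations as $\beta\to\infty$. Here $\Phi'(\theta)\le\beta/\theta$, so $\theta_*\le\beta+1$ and $\kappa\le(\beta+1)^2$.

## 6. Lower bounds on complexity

In this section a *procedure* is any randomized rule that makes sequential calls to the conditional sampler and the jump generator, stops almost surely, and outputs a measurable function of what it has seen. Computation is free. Let $N$ and $D$ be the numbers of calls to the sampler and to the generator, respectively.

**Theorem 6.1.** *Fix $\nu$ and $\bar m\ge m$, and assume one of the following.*

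*(a) $k=1$, $m<\bar m$, and $\mathrm{ID}(\nu)$ is singular with respect to Lebesgue measure. The procedure is exact for $\nu$. For each $t\in(0,r]$ it is also exact for $\nu+\eta\delta_t$ for all small $\eta>0$. It is run on $\nu$.*

*(b) $k=2$ and $\nu$ has support $[0,r]$. The procedure is exact for every $\Lambda$ whose image under $|\cdot|$ is $\nu$. It is run on the copy of $\nu$ carried by the first coordinate axis.*

*Then*
$$\mathrm EN+\mathrm ED\ \ge\ \frac{\kappa}{18\ln(2\kappa)} .$$

*Remark.* In (a) the law may be discrete or singular continuous. If $\theta_*<\tau$, the exactness assumption holds for any procedure that is exact on the class in Theorem 5.1. In (b) the procedure may depend on $\nu$ in any way, so it may use $\Phi$ and $\theta_*$ as Algorithm 4.1 does. The theorem says nothing about scalar laws with densities, or about procedures with other access to the jumps.

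*Proof.* Assume that $W=\mathrm EN+\mathrm ED$ is finite. We first show that
$$\mathrm EN\cdot\mathrm P\{Y\ge t\}+\mathrm ED\cdot t/m\ge1\qquad\text{for all }t\in(0,r]. \tag{6.1}$$

We use a standard stopping-time argument (cf. [9]). Suppose a perturbation of $\Lambda$ changes the law of $Z$ by at most $\Delta_1$ in total variation, and the law of the generator's output by at most $\Delta_2$. Couple the two runs by using the same internal randomness and independent maximal couplings of the answers. Whether the unperturbed run makes its $i$th call to a device is independent of the $i$th pair of answers from that device. So the laws of the two outputs differ in total variation by at most $\Delta_1\mathrm EN+\Delta_2\mathrm ED$.

In case (a), let $E$ be a Borel set of Lebesgue measure zero that carries $\mathrm{ID}(\nu)$. By Fubini's theorem, $\mathrm P\{X+t\in E\}=0$ for almost every $t$. For such $t$, adding $\eta\delta_t$ to $\nu$ changes the target law by at least $\eta\mathrm e^{-\eta}$. Given that the perturbed variable is at most $r$, it contains an added jump with probability at most $\Delta_1=(\mathrm e^\eta-1)\mathrm P\{Y\ge t\}$, and otherwise it has the law of $Z$. We may take $\Delta_2=\eta t/m$. Letting $\eta\to0$ gives (6.1) for almost every $t$.

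In case (b), fix an open interval $I\subset(0,r)$ bounded away from 0. Move each jump with size in $I$ to the second axis, independently with probability $\eta$. This preserves $\nu$ and changes the target law by $1-\mathrm e^{-\eta\nu(I)}$. By the Mecke formula we may take
$$\Delta_1=\eta\int_I\mathrm P\{Y\ge t\}\,\nu(\mathrm dt),\qquad \Delta_2=\eta\int_I(t/m)\,\nu(\mathrm dt).$$
Letting $\eta\to0$ and using $\nu(I)>0$, we get (6.1) for some $t\in I$.

In both cases (6.1) holds on a dense set. Its left side is left-continuous in $t$, so it holds on all of $(0,r]$.

Letting $t\to0$ in (6.1) gives $W\ge1$. Since $S\le r$, (3.6) gives $\mathrm P\{Y\ge r\}\le r/m$. So (6.1) at $t=r$ gives $2Wr/m\ge1$. Put $z=2W\ge2$ and $t=m/z$, which is then at most $r$. By (6.1), $\mathrm P\{Y\ge t\}\ge1/z$. For $s=4\ln z/t$ it follows that $M(s)\ge z^3$.

Differentiating (3.3) gives $b=M'+hM$. The function $\ln M$ is convex and vanishes at 0, so
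$$-sh(s)=\frac{sM'(s)}{M(s)}-\frac{sb(s)}{M(s)}\ge\ln M(s)-\frac{sm}{M(s)}\ge3\ln z-\frac{4\ln z}{z^2}\ge2\ln2>1 .$$
Thus $\theta_*\le s$. By Lemma 2.1, $\kappa\le1+8z\ln z\le18W\ln(2W)$. If $W\le\kappa$, this gives the claim, and if $W>\kappa$ the claim is trivial. ∎

**Remark 6.1.** (i) By (6.1), a procedure as in Theorem 6.1 that never calls the conditional sampler has infinite expected cost.

(ii) In the worst case the logarithm can be dropped. Fix $0<u\le r/2$, and let $\nu_j$ be $j(r-u)\delta_{1/j}$ plus $j^{-1}$ times Lebesgue measure on $(0,r]$. As $j\to\infty$, $|X|\to r-u$ in probability, $m\to r-u$, and $\theta_*\to1/u$. So $\kappa\to(2r-u)/u$ and $\mathrm P\{Y\ge2u\}\to0$. In case (b), (6.1) at $t=2u$ then gives $\liminf W/\kappa\ge1/6$. Hence, for $k=2$, the order $\kappa$ in Theorem 4.1 cannot be improved.

## Appendix

We prove Lemma 5.4. Put $K=v+2L/\theta_*$ and $\|\pi\|=\int_0^\infty\pi$. Define
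$$R(x)=\frac1{\pi(x)}\int_0^x\pi\quad(x\le\theta_*),\qquad R(x)=\frac1{\pi(x)}\int_x^\infty\pi\quad(x>\theta_*).$$

**Claim 1.** $K\int_0^{3\tau}R=O(\tau L)$.

Let $g(x)=v\min\{1,|x-\theta_*|/(2\theta_*)\}$. Since $h$ is convex and decreasing,
$$h(s)\ge-1/\theta_*+g(x)\quad(s\le x\le\theta_*),\qquad h(s)\le-1/\theta_*-g(x)\quad(s\ge x>\theta_*).$$
Integrating $\pi'/\pi=h$ gives
$$R(x)\le\mathrm e\min\{\theta_*,1/g(x)\}. \tag{A.1}$$
As $v\theta_*\le n$, it follows that
$$KR(x)\le2\mathrm eL+\mathrm e\min\big\{n,\ \max(1,\,2\theta_*/|x-\theta_*|)\big\}.$$
The integral of the right side over $(0,3\tau)$ is at most $6\mathrm e\tau L+3\mathrm e\tau+4\mathrm e\theta_*L$.

**Claim 2.** $I_0=O(\tau L)$ *and* $w+\pi_*\le5K\|\pi\|$.

We have $-h(3\theta_*)=v+1/\theta_*$. So Lemma 5.2 gives $b_0\le h+K$ on $[0,\theta_*]$ and $b_0\le K$ on $[\theta_*,\infty)$. Since $h\pi=\pi'$ and $\pi(0)=F$,
$$G_0/\pi\le1+KR\ \text{ on }[0,\theta_*],\qquad H_0/\pi\le KR\ \text{ on }(\theta_*,\infty).$$
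With Claim 1 this gives $I_0=O(\tau L)$. The same bounds give $w\le\pi_*+K\|\pi\|$. Finally, $h\ge-K$ on $[\theta_*,3\theta_*]$ and $K\theta_*\ge2$, so $\|\pi\|\ge\pi_*/(2K)$.

**Claim 3.** $K\|\pi\|\int_{\theta_*}^{3\tau}H_1/\pi=O(\tau L)$.

Since $b$ is nonincreasing, its $\pi$-weighted average over $(x,\infty)$ is at most its $\pi$-weighted average over $(0,\infty)$. By (3.3), the latter is at most $1/\|\pi\|$. Hence $\|\pi\|H_1/\pi\le R$ on $(\theta_*,\infty)$, and Claim 1 applies.

**Claim 4.** $K\|\pi\|\int_0^{\theta_*}G_1/\pi=O(\theta_*L^2)$.

By (3.3), $G_1/\pi=M$. Let $V=|X_{\theta_*}|$. For $0<u\le\theta_*$, (3.2) gives
$$A(u):=\pi_*M(\theta_*-u)=\mathrm E[\mathrm e^{-u(r-V)};V\le r]\le1 .$$
The quantity to be bounded is
$$K\,\frac{\|\pi\|}{\pi_*}\int_0^{\theta_*}A. \tag{A.2}$$
If $v\theta_*\le L$, then $K\le3L/\theta_*$. Also $\|\pi\|\le\mathrm e\theta_*\pi_*$ by (3.4), so (A.2) is $O(\theta_*L)$.

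Now suppose $v\theta_*>L$. Then $K\le3v$, and $\omega:=\sqrt{\theta_*/v}<\theta_*$. By (A.1), $R(\theta_*\pm\omega)\le2\mathrm e\omega$. Since $\pi\le\mathrm e\pi_*$,
$$\|\pi\|\le\mathrm e\pi_*\big[R(\theta_*-\omega)+2\omega+R(\theta_*+\omega)\big]=O(\omega\pi_*). \tag{A.3}$$

Next we bound the variance of $V$. For $y\le L$ we have $y\le(1+y)(1-\mathrm e^{-y})\le2L(1-\mathrm e^{-2y})$. For $y>L$ we have $y\mathrm e^{-y}\le L\mathrm e^{-L}\le L/n$. Taking $y=\theta_*t$, and using $mL/n\le L/\theta_*<v$, we get
$$\theta_*\operatorname{Var}V=\int t\,(\theta_*t)\,\mathrm e^{-\theta_*t}\,\nu(\mathrm dt)\le2Lv+mL/n\le3Lv .$$
Thus $\operatorname{Var}V\le3L/\omega^2$.

To bound $A$ we use the concentration argument of Stein's method (cf. [2]). Let $f(x)=\min\{1,\mathrm e^{-u(r+1/\theta_*-x)}\}$, which is nondecreasing with values in $[0,1]$. For $x\le r$ and $t>0$,
$$f(x+t)-f(x)\ge f(x)\,u\min(t,1/\theta_*)\ge\mathrm e^{-1}\mathrm e^{-u(r-x)}\,u\,\frac{1-\mathrm e^{-2\theta_*t}}{2\theta_*}.$$
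By the Cauchy–Schwarz inequality and the Mecke formula,
$$\frac{\sqrt{3L}}\omega\ge\operatorname{Cov}(V,f(V))=\int t\mathrm e^{-\theta_*t}\,\mathrm E[f(V+t)-f(V)]\,\nu(\mathrm dt)\ge\frac{uA(u)}{2\mathrm e\,\omega^2}.$$
So $A(u)\le\min\{1,\,2\mathrm e\sqrt{3L}\,\omega/u\}$. Since $\theta_*/\omega\le\sqrt n$, we obtain $\int_0^{\theta_*}A=O(\omega L^{3/2})$. Together with (A.3), this shows that (A.2) is $O(v\omega^2L^{3/2})=O(\theta_*L^{3/2})$, which proves Claim 4.

Claims 2, 3 and 4 together give Lemma 5.4. ∎
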